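\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\title{A short proof that spikes can transmit\\ subthreshold membrane potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron is silent while its membrane potential stays below threshold. Schmutz (2025) showed that, in a large and weakly correlated population, this potential can nevertheless be read out linearly from the spikes of the other neurons. How much mathematics does this fact require? We give a short, elementary proof. The potential to be recovered is the covariance, across the other neurons, between rescaled synaptic weight and membrane potential, and applying a nonlinearity to one of two jointly Gaussian variables only multiplies their covariance by a gain. The argument also yields a rate of convergence and extends to sparse weights that obey Dale's law.
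\end{abstract}

Intracellular recordings show that membrane potentials carry sensory and behavioral signals even in neurons that rarely fire \cite{Pet17}. The spike train of a single neuron reveals only part of its potential \cite{PfiDay10}. Building on work on rate-like dynamics in spiking networks \cite{SchBre25}, Schmutz \cite{Sch25} proved that a population can do much better: in a high-dimensional limit, linear readouts of its spikes recover its potentials exactly. The purpose of this note is to give a simpler proof of that theorem, in its full generality.

The model of \cite{Sch25} has $N\geq 2$ presynaptic linear-nonlinear-Poisson neurons with potentials $\bV(t)=(V_1(t),\dots,V_N(t))$. Let $\bxi_1,\dots,\bxi_N$ be independent standard normal vectors in $\R^P$, and let $\bxi$ be the matrix with these rows. Given $\bxi$, at every time $t$,
\begin{equation}\label{eq:cov}
    \bV(t)\sim\mathcal{N}\big(\mathbf{0},\mathbf{C}^{N,P}\big),\qquad C^{N,P}_{i,j}:=\frac{\bxi_i\cdot\bxi_j}{P}.
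\end{equation}
In \cite{Sch25}, the potentials are also stationary and continuous in time. Beyond Eq.~\eqref{eq:cov}, we only need the process to be jointly measurable. Given $\bxi$ and the trajectories of the potentials, the spike trains $S_1,\dots,S_N$ are independent Poisson processes, written as sums of Dirac pulses, with rates $\phi(V_1(t)),\dots,\phi(V_N(t))$. The transfer function $\phi\geq0$ may be discontinuous and may vanish below a threshold.

For a bin size $\Delta t>0$ and a bin index $k\in\mathbb{N}$, we write $\overline{f}:=\frac{1}{\Delta t}\int_{k\Delta t}^{(k+1)\Delta t}f(t)\,\rd t$ for the average of $f$ over the bin. Postsynaptic neuron $i$ computes
\begin{equation}\label{eq:readout}
    \widehat{V}^{\Delta t}_{i,k}:=\sum_{j\neq i}W_{i,j}\,\overline{S_j},\qquad W_{i,j}:=m^\phi\frac{P}{N-1}C^{N,P}_{i,j}=\frac{m^\phi}{N-1}\,\bxi_i\cdot\bxi_j.
\end{equation}
With $Z$ a standard normal variable, the constant $m^\phi$ is defined by
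\begin{equation}\label{eq:g}
    m^\phi:=\frac{1}{g(1)},\qquad g(r):=\E\big[Z\phi(rZ)\big]\quad\text{for } r>0.
\end{equation}
The quality of the transmission is measured by
\begin{equation*}
    E^{\Delta t}_k(N,P):=\frac1N\sum_{i=1}^N\Big(\widehat{V}^{\Delta t}_{i,k}-\overline{V_i}\Big)^2.
\end{equation*}

\begin{theorem*}
Suppose that $\phi:\R\to\R_+$ is nondecreasing, is not constant, and satisfies $\limsup_{x\to+\infty}\phi(x)/x^\alpha<\infty$ for some $\alpha\geq0$. There is a constant $K$, depending only on $\phi$, such that for all $N\geq2$, $P\geq1$, $\Delta t>0$, and $k\in\mathbb{N}$,
\begin{equation}\label{eq:rate}
    \E\Big[E^{\Delta t}_k(N,P)\Big]\leq K\left(\frac1P+\Big(1+\frac{1}{\Delta t}\Big)\frac{P}{N-1}\right).
\end{equation}
In particular, for fixed $\Delta t$, the expected error tends to $0$ whenever $P\to\infty$ and $P/N\to0$.
\end{theorem*}

The last assertion is the theorem of \cite{Sch25}. Informally, it holds for the following reason. At a given time, the potentials can be written as $\bxi_j\cdot\bU$ for a Gaussian vector $\bU$ of length close to $1$. Freeze both $\bU$ and the vector $\bxi_i$ of the target neuron. Each other neuron $j$ then supplies an independent sample of one Gaussian pair: its unnormalized weight $\bxi_j\cdot\bxi_i$ and its potential $\bxi_j\cdot\bU$. \emph{The covariance of this pair is $\bxi_i\cdot\bU$, the very potential to be recovered.} The readout estimates this covariance, except that it sees rates instead of potentials. For a Gaussian pair, this substitution only multiplies the covariance by a gain, which $m^\phi$ cancels when $\|\bU\|=1$. Appendix~\ref{sec:proof} contains the complete proof.

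The fact about Gaussian pairs is Bussgang's theorem \cite{Bus52}, and we include its standard one-line proof by regression (see, e.g., \cite{DemBjo20}). It also underlies the spike-triggered average \cite{Chi01} and linear estimation in single-index models \cite{Bri83,PlaVer17}. From \cite{Sch25} we keep the representation of the potentials by a latent vector, the use of Jensen's inequality to remove time, and the separation of bias from variance.

The proof in \cite{Sch25}, the only earlier one we know, averages over $\bxi_i$ instead of freezing it. This leaves the problem of estimating a vector in $\R^P$, which is treated with three lemmas. The first computes vector moments by a $P$-dimensional change of variables. The second obtains uniform bounds from asymptotics of the gamma function. The third controls the bias through the strong law of large numbers, the continuous mapping theorem, and Vitali's theorem. Plan, Vershynin, and Yudovina \cite[Proposition~1.1]{PlaVer17} give essentially the first of these, but their latent vector is fixed, so their result does not replace the other two. We use none of these results. Freezing $\bxi_i$ makes the readout a scalar sample mean, whose variance and bias are each controlled by one pointwise polynomial inequality. For the bias, this is the classical device of comparing a function with a polynomial that vanishes at the limit point, as in the proof of Korovkin's theorem \cite{Kor60}. It replaces the limit theorems and gives the rate $1/P$, where \cite{Sch25} obtains convergence without a rate.

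Because the proof never factors the weights through $\R^P$, it also addresses a question left open in \cite{Sch25}: can the weights be sparse, or obey Dale's law? Both constraints can be met at once by subsampling the inputs and deleting the synapses of the wrong sign. Such a deletion rule was used for associative memories by Shinomoto \cite{Shi87}.

\begin{corollary*}
Fix signs $s_1,\dots,s_N\in\{-1,+1\}$ and an even integer $n\geq2$. For each $i$, let $J_i\subset\{1,\dots,N\}\setminus\{i\}$ be a deterministic set consisting of $n/2$ neurons of each sign. Replace the weights in Eq.~\eqref{eq:readout} by
\begin{equation*}
    W_{i,j}:=\begin{cases}\dfrac{2m^\phi}{n}\,\bxi_i\cdot\bxi_j, &\text{if } j\in J_i \text{ and } s_j\,\bxi_i\cdot\bxi_j>0,\\[4pt] 0, &\text{otherwise.}\end{cases}
\end{equation*}
Then, for $\phi$ as in the theorem, the bound \eqref{eq:rate} holds with $n$ in place of $N-1$ and $2K$ in place of $K$.
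\end{corollary*}

Here, all nonzero outgoing weights of neuron $j$ have the sign $s_j$, and each readout has at most $n$ inputs. Transmission becomes exact when $1\ll P\ll n$, however small $n/N$ may be. The proof is in Appendix~\ref{sec:corollary}. Like the theorem, the corollary relies on the Gaussian structure of Eq.~\eqref{eq:cov}, and it says nothing about how well this structure describes real neurons.

\newpage
\appendixpage
\appendix

\section{Proof of the theorem}\label{sec:proof}

We fix $i$ and $k$ and show that the second moment of $e:=\widehat{V}^{\Delta t}_{i,k}-\overline{V_i}$ is at most the right-hand side of \eqref{eq:rate}. Write $n:=N-1$ and $m:=m^\phi$. The letter $K$ denotes constants that depend only on $\phi$ and may change from one occurrence to the next.

The assumptions on $\phi$ provide an even integer $q\geq2$ such that
\begin{equation}\label{eq:growth}
    \phi(x)+\phi(x)^2\leq K(1+x^q),\qquad\forall x\in\R.
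\end{equation}
They also make $m$ well defined: $2g(1)=\E\big[Z(\phi(Z)-\phi(-Z))\big]>0$, since the integrand is nonnegative, and is positive for large $|Z|$.

Let $\bU\sim\mathcal{N}(\mathbf{0},\mathbf{I}_P/P)$ be independent of $\bxi$, and set
\begin{equation*}
    v_j:=\bxi_j\cdot\bU,\qquad a_j:=\bxi_j\cdot\bxi_i,\qquad R:=\|\bU\|.
\end{equation*}
Then $W_{i,j}=ma_j/n$ and, by \eqref{eq:cov}, $(\bxi,\bV(t))$ has the law of $(\bxi,(v_1,\dots,v_N))$ for every $t$. The pairs $(a_j,v_j)$, $j\neq i$, are identically distributed, and $(a,v)$ denotes any one of them. Since $PR^2$ is chi-squared with $P$ degrees of freedom, $R>0$ almost surely and, for each fixed integer $\ell\geq1$,
\begin{equation}\label{eq:moments}
    \E\big[R^{2\ell}\big]=\frac{P(P+2)\cdots(P+2\ell-2)}{P^\ell}=1+O(1/P).
\end{equation}
All expectations below are finite, by \eqref{eq:growth}.

\subsection*{Spikes can be replaced by rates at a single time:}

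Given $\bxi$ and the potentials, the counts $\Delta t\,\overline{S_j}$ are independent Poisson variables with mean and variance $\Delta t\,\overline{\phi(V_j)}$.\footnote{The corresponding variance in \cite[Appendix~A]{Sch25} is written with $\phi^2$ in place of $\phi$. This does not affect the conclusion there.} Hence
\begin{equation*}
    \E\big[e^2\big]=\E\Big(\sum_{j\neq i}W_{i,j}\,\overline{\phi(V_j)}-\overline{V_i}\Big)^2+\frac{1}{\Delta t}\sum_{j\neq i}\E\Big[W_{i,j}^2\,\overline{\phi(V_j)}\Big].
\end{equation*}
Applying $(\overline{f})^2\leq\overline{f^2}$ to the first term, and exchanging time averages with expectations, gives
\begin{equation}\label{eq:static}
    \E\big[e^2\big]\leq\E\Big(\frac mn\sum_{j\neq i}a_j\phi(v_j)-v_i\Big)^2+\frac{m^2}{n\Delta t}\,\E\big[a^2\phi(v)\big].
\end{equation}

\subsection*{The readout of the rates is a sample covariance:}

Condition on $(\bxi_i,\bU)$, and write $\E'$ for the conditional expectation. The pairs $(a_j,v_j)$, $j\neq i$, are now i.i.d.\ centered Gaussian pairs with
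\begin{equation*}
    \E'[av]=\bxi_i\cdot\bU=v_i,\qquad\E'[v^2]=R^2.
\end{equation*}
The centered variable $a-(v_i/R^2)\,v$ is thus uncorrelated with $v$, hence independent of it. Therefore
\begin{equation*}
    \E'[a\phi(v)]=\frac{v_i}{R^2}\,\E'[v\phi(v)]=\frac{v_i}{R}\,g(R).
\end{equation*}
As an estimator of $v_i$, the sample mean $\frac mn\sum_{j\neq i}a_j\phi(v_j)$ has conditional bias $\frac{v_i}{R}\,(mg(R)-R)$ and conditional variance at most $\frac{m^2}{n}\E'[a^2\phi(v)^2]$. Given $\bU$ alone, $v_i/R$ is standard normal, so \eqref{eq:static} yields
\begin{equation}\label{eq:key}
    \E\big[e^2\big]\leq\E\big(mg(R)-R\big)^2+\frac{m^2}{n}\,\E\bigg[a^2\Big(\phi(v)^2+\frac{\phi(v)}{\Delta t}\Big)\bigg].
\end{equation}

\subsection*{The variance term is at most $K(1+1/\Delta t)P/n$:}

Both $a/\sqrt P$ and $v$ have the law of $RZ$, with $Z$ standard normal and independent of $R$, because $\bxi_i/\sqrt P$ has the law of $\bU$. The inequality $x^2y^q\leq x^{q+2}+y^{q+2}$ and \eqref{eq:moments} give
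\begin{equation*}
    \E\big[a^2(1+v^q)\big]\leq P\Big(1+2\,\E\big[R^{q+2}\big]\,\E\big[Z^{q+2}\big]\Big)\leq KP.
\end{equation*}
By \eqref{eq:growth}, the last term of \eqref{eq:key} is at most $K(1+1/\Delta t)P/n$.

\subsection*{The bias term is at most $K/P$:}

We claim that
\begin{equation}\label{eq:pointwise}
    |mg(r)-r|\leq K\,|r^q-1|,\qquad\forall r>0.
\end{equation}
For $r\notin[\frac12,2]$, the left-hand side is at most $K(1+r^q)$ by \eqref{eq:growth}, and $1+r^q\leq2|r^q-1|$. For $r\in[\frac12,2]$, write
\begin{equation*}
    g(r)=\frac{1}{\sqrt{2\pi}\,r^2}\int_\R x\,\phi(x)\exp\Big(-\frac{x^2}{2r^2}\Big)\,\rd x.
\end{equation*}
The $r$-derivative of the integrand is bounded by the integrable function $8|x|^3\phi(x)\exp(-x^2/8)$, so $g$ is Lipschitz on this interval. Since $mg(1)=1$, we get $|mg(r)-r|\leq K|r-1|\leq K|r^q-1|$ there, which proves \eqref{eq:pointwise}. As $q$ is even, \eqref{eq:moments} now gives
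\begin{equation*}
    \E\big(mg(R)-R\big)^2\leq K\Big(\E\big[R^{2q}\big]-2\,\E\big[R^q\big]+1\Big)\leq\frac KP.
\end{equation*}

Inserting the two bounds in \eqref{eq:key} and averaging over $i$ proves \eqref{eq:rate}. \qed

\section{Proof of the corollary}\label{sec:corollary}

We follow Appendix~\ref{sec:proof}, with $n=|J_i|$ and with sums over $j\in J_i$. The weights are now $W_{i,j}=m\tilde a_j/n$, where $\tilde a_j:=2a_j\mathbf{1}\{s_ja_j>0\}$. They are still functions of $\bxi$, so the replacement of spikes by rates applies to them. Given $(\bxi_i,\bU)$, the pairs $(\tilde a_j,v_j)$, $j\in J_i$, are still independent. Since each sign occurs $n/2$ times in $J_i$,
\begin{equation*}
    \frac1n\sum_{j\in J_i}\E'\big[\tilde a_j\phi(v_j)\big]=\E'\big[a\,\mathbf{1}\{a>0\}\,\phi(v)\big]+\E'\big[a\,\mathbf{1}\{a<0\}\,\phi(v)\big]=\E'\big[a\phi(v)\big],
\end{equation*}
so the conditional bias is unchanged. In the same way, for $f=\phi$ and for $f=\phi^2$,
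\begin{equation*}
    \frac1n\sum_{j\in J_i}\E\big[\tilde a_j^2f(v_j)\big]=2\,\E\big[a^2f(v)\big].
\end{equation*}
Thus \eqref{eq:key} holds with its last term doubled, and the two bounds that follow \eqref{eq:key} complete the proof. \qed

\end{document}
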